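# A Sharp Packing Number Bound for 2-Norm Regularized Linear Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2002) used online mistake bounds to show that the ∞-norm covering numbers of regularized linear function classes grow polynomially in the sample size $n$. We ask how far the degree can be lowered for the corresponding packing numbers. Let $\|w\|_2\le a$ and $\|x\|_2\le b$, and put $k=a^2b^2/\delta^2$. We prove that the packing number at separation $\delta$ is at most $e(k+1)(2n)^k$ in every dimension. Whenever $2k$ is an integer, an example shows that the worst-case order in $n$ is exactly $n^k$. The online argument and the dual Sudakov argument both give the exponent $4k$.

The proof extends Banaszczyk's bound on the Gaussian mass of a lattice to arbitrary separated sets, with the same constant. It also gives the leading constant for $r$-norm packing as $r,k\to\infty$, and for entropy regularization as the entropy budget $c$ tends to zero with $c/\delta^2\to\infty$. The sharp results concern packing numbers. For $k>1$, the covering exponent at radius $\delta/2$ is strictly larger, and we do not determine it.

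**Keywords:** Packing Numbers, Covering Numbers, Mistake Bounds, Gaussian Mass, Growth Function

## 1. Introduction

Consider linear predictors $L(w,x)=w\cdot x$ evaluated on a sample $x_1,\dots,x_n$. A regularization condition on $w$ limits the number of predictors that the sample can tell apart. This number can be measured by covers, which approximate every predictor, or by packings, in which any two predictors visibly disagree.

Zhang (2002) bounded covering numbers by running an online algorithm and counting its possible update sequences. If the algorithm makes at most $m$ updates, the cover has $O(n^m)$ elements. For $\|w\|_2\le a$ and $\|x\|_2\le b$, his Theorem 4 gives $m=36a^2b^2/\epsilon^2$ at radius $\epsilon$. The constant matters here, because it sets the degree of the polynomial.

Write $k=a^2b^2/\delta^2$. For packings at separation $\delta$, Zhang's theorem gives the exponent $144k$. Three standard considerations point to $4k$ instead.

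- A Perceptron with the best step size reaches accuracy $\delta/2$ within $4k$ updates.
- The Gaussian measure proof of the dual Sudakov inequality gives the bound $2(4n)^{4k}$ (for this inequality, see Pajor and Tomczak-Jaegermann, 1986, and Ledoux and Talagrand, 1991, Chapter 3).
- The fat-shattering dimension with gap $\delta$ is $\lfloor 4k\rfloor$. An exact analogue of Sauer's lemma would therefore give this exponent.

To our knowledge, $4k$ is the best exponent previously available. Alon and Klartag (2017) determined the logarithm of the covering number up to a constant factor, which leaves the degree open. Bounds for general classes in terms of the fat-shattering dimension (Alon et al., 1997) have recently been brought to the optimal scale (Aiyer et al., 2026, Alon et al., 2026). At that scale, the general ∞-norm entropy bound is of order $\log^2 n$.

We show that the packing exponent is at most $k$, and that it equals $k$ whenever $2k$ is an integer. Thus, when Zhang's theorem for the 2-norm is read as a bound on $2\epsilon$-packings, the constant 36 in the exponent can be replaced by $1/4$ and by nothing smaller. This cannot be proved by building a better cover at radius $\epsilon$: for $\epsilon<ab/2$, such covers must be polynomially larger in the worst case.

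The closest earlier result comes from the geometry of numbers. Banaszczyk (1995) proved Gaussian tail bounds for lattices by Poisson summation. They imply our upper bound when the packing is part of a separated lattice. Our main contribution is to remove the lattice assumption at no cost.

Section 2 defines packing numbers and states the Gaussian mass inequality. Section 3 derives upper and lower bounds for linear classes. Section 4 applies them to large margin labelings and to the comparison with covering numbers. Section 5 lists what remains open.

## 2. Packing Numbers

**Definition 1** *Given a sample $x_1,\dots,x_n$, define*

$$d_r(w,w')=\Big(\frac1n\sum_{i=1}^n|(w-w')\cdot x_i|^r\Big)^{1/r},\qquad d_\infty(w,w')=\max_i|(w-w')\cdot x_i|.$$

*The packing number $\mathcal M_r(L,\delta,n)$ is the largest size of a set of admissible weights whose pairwise $d_r$ distances are at least $\delta$. It is maximized over all dimensions and all admissible samples of size $n$.*

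We write $\mathcal N_\infty(L,\epsilon,n)$ for the worst-case covering number, with arbitrary centers in $\mathbb R^n$ as in Zhang (2002). The usual relations are

$$\mathcal M_\infty(L,\delta,n)\le \mathcal N_\infty(L,\epsilon,n)\le\mathcal M_\infty(L,\epsilon,n)\qquad(\delta>2\epsilon).$$

An unmarked norm is Euclidean. Entropy $H$ and mutual information $I$ use natural logarithms.

All of our sharp upper bounds come from the following inequality.

**Theorem 1** *Let $\Theta=-\Theta$ be a finite subset of $\mathbb R^d$, with weights $\pi(\theta)=\pi(-\theta)>0$ of total mass $\eta<1$. Define*

$$\Psi(v)=\sum_{\theta\in\Theta}\pi(\theta)\,e^{\theta\cdot v-\|\theta\|^2/2}.$$

*If $A\subset\mathbb R^d$ satisfies $\Psi(w-w')\ge1$ for all distinct $w,w'\in A$, then*

$$\sum_{w\in A}e^{-\|w\|^2/2}\le\frac1{1-\eta}.$$

**Proof** See Appendix A. ■

In applications, a vector that is listed more than once in $\Theta$ receives the sum of its weights.

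**Corollary 1** *Let $x_1,\dots,x_n$ be unit vectors, and let $t_1,\dots,t_n>0$ satisfy $\eta=2\sum_ie^{-t_i^2/2}<1$. Suppose that for any distinct $w,w'\in A$ there is an $i$ with $|(w-w')\cdot x_i|\ge t_i$. Then $\sum_{w\in A}e^{-\|w\|^2/2}\le1/(1-\eta)$.*

**Proof** Give each of $\pm t_ix_i$ the weight $e^{-t_i^2/2}$. A separating index, with the appropriate sign, contributes at least 1 to $\Psi(w-w')$. ■

When $A$ is a lattice, Corollary 1 is exactly what Banaszczyk's tail bound gives after a union bound over $i$. For a general set, the usual disjointness argument works with slabs of half the width. It produces $e^{-t_i^2/8}$ in place of $e^{-t_i^2/2}$, and this accounts for the factor four in the exponent.

Our proof replaces the indicator of the half-width slabs by a function $1/F$. Here $F$ is a weighted sum over all sequences of additive updates, an idea suggested by Zhang's counting argument. To control overlaps between translates of $1/F$, we draw two independent points of $A$ and reveal an update that separates them. We then use the following standard consequence of the superadditivity of information, familiar from communication complexity (Bar-Yossef et al., 2004).

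**Lemma 1** *Let $W,W',J$ take finitely many values, with $W$ and $W'$ independent. Suppose that for some involution $j\mapsto\bar j$, the triples $(W,W',J)$ and $(W',W,\bar J)$ have the same law. Then*

$$I(W;J)\le H(J\mid W)-H(J\mid W,W').$$

*In particular, $2I(W;J)\le H(J)$.*

**Proof** By symmetry and independence,

$$I(W;J)=I(W';J)\le I(W';J,W)=I(W';J\mid W).$$

This is the first claim. The second follows from $H(J)=I(W;J)+H(J\mid W)$. ■

## 3. Packing Number Bounds for Linear Function Classes

We begin with 2-norm regularization. Projecting the weights onto the span of the sample preserves all predictions and does not increase norms. The results therefore hold in any Hilbert space, and in particular for kernel methods. In proofs about this class we rescale so that $a=b=1$.

**Theorem 2** *Let $\|x_i\|_2\le b$, $\delta>0$, $0<\alpha\le1$ and $k=a^2b^2/\delta^2$. Let $A$ be a set of weights with $\|w\|_2\le a$. Suppose that any two distinct $w,w'\in A$ satisfy $|(w-w')\cdot x_i|\ge\delta$ for at least $\alpha n$ indices $i$. Then $|A|\le e(k+1)(2/\alpha)^k$. In particular,*

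$$\mathcal M_\infty(L,\delta,n)\le e(k+1)(2n)^k.$$

**Proof** Let $\eta=k/(k+1)$, and define $t>0$ by $e^{t^2\delta^2/2}=2/(\eta\alpha)$. Give each of the vectors $\pm t\delta x_i$ the weight $\eta/(2n)$. For distinct $w,w'\in A$, the separating indices give

$$\Psi(tw-tw')\ge\alpha n\cdot\frac{\eta}{2n}\,e^{t^2\delta^2-t^2\delta^2/2}=1.$$

Theorem 1 applies to $tA$, whose points have norm at most $t$. Since $k=1/\delta^2$,

$$|A|\le\frac{e^{t^2/2}}{1-\eta}=(k+1)\Big(1+\frac1k\Big)^k\Big(\frac2\alpha\Big)^k\le e(k+1)\Big(\frac2\alpha\Big)^k.$$

The last claim is the case $\alpha=1/n$. ■

The first bound has the form of the packing lemma of Haussler (1995), with $k$ in place of the VC dimension. A product of simplices shows that its exponent is the right one.

**Theorem 3** *Let $\|x\|_2\le b$, $\|w\|_2\le a$ and $k=a^2b^2/\delta^2\ge1/2$. With $j=\lfloor2k\rfloor$,*

$$\mathcal M_\infty(L,\delta,n)\ge\big\lfloor\sqrt{2n/j}\big\rfloor^{\,j}.$$

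*Hence, for fixed $k$ with $2k$ an integer, $\mathcal M_\infty(L,\delta,n)$ is of exact order $n^k$ as $n\to\infty$.*

**Proof** Let $N=\lfloor\sqrt{2n/j}\rfloor$. We may assume that $N\ge2$. Take orthonormal vectors $e_{l,s}$ for $1\le l\le j$ and $1\le s\le N$. The sample consists of the unit vectors $(e_{l,s}-e_{l,s'})/\sqrt2$ with $s<s'$. There are $j\binom N2\le n$ of them, and we repeat points to reach size $n$.

For each $u\in\{1,\dots,N\}^j$, define the unit vector

$$w_u=j^{-1/2}\sum_{l=1}^je_{l,u_l}.\tag{1}$$

If $u_l\ne u'_l$, then $w_u$ and $w_{u'}$ differ by $\sqrt{2/j}\ge\delta$ on the sample point formed from $e_{l,u_l}$ and $e_{l,u'_l}$. This gives a packing of size $N^j$. The last claim follows with Theorem 2. ■

For every $k$, the exponent thus lies between $\lfloor2k\rfloor/2$ and $k$. The two theorems also give $\ln\mathcal M_\infty=(1+o(1))k\ln n$ whenever $k\to\infty$ and $\ln k=o(\ln n)$.

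For the metrics $d_r$ with finite $r$, the dependence on $n$ disappears. Theorem 1 then identifies the leading constant for large $r$.

**Theorem 4** *Let $\|x\|_2\le b$, $\|w\|_2\le a$, $k=a^2b^2/\delta^2$ and $3\le r<\infty$. Then*

$$\frac{r-3}2\Big\lfloor\frac{k}{e\,r^{2/r}}\Big\rfloor\le\sup_n\ln\mathcal M_r(L,\delta,n)\le16^{1/r}\,\frac{rk}{2e}+\ln2.$$

*In particular, the supremum is $(1+o(1))\,rk/(2e)$ when both $r$ and $k$ tend to infinity.*

**Proof** For the upper bound, give each of $\pm\sqrt r\,x_i$ the weight $1/(4n)$, so that $\eta=1/2$. We have $e^z\ge(ez/r)^r$ for $z\ge0$. Therefore $d_r(w,w')\ge\delta$ implies

$$\Psi(tw-tw')\ge\frac{e^{-r/2}}{4n}\sum_ie^{t\sqrt r\,|(w-w')\cdot x_i|}\ge\frac14\Big(t\delta\sqrt{e/r}\Big)^r.$$

The right side equals 1 for $t^2=16^{1/r}rk/e$. Theorem 1 then bounds the size of the packing by $2e^{t^2/2}$.

For the lower bound, let $j=\lfloor k/(er^{2/r})\rfloor$, which we may assume is positive. Let $N=\lceil e^{r/2}\rceil\le2e^{r/2}$. Use the $jN$ vectors $e_{l,s}$ as the sample, and use the weights (1).

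At most $2^jN^{j/r}$ words lie within Hamming distance $j/r$ of a given word $u$. Greedy selection therefore gives at least

$$2^{-j}N^{j(1-1/r)}\ge e^{j(r-3)/2}$$

words with pairwise Hamming distance at least $j/r$. The corresponding weights satisfy

$$d_r(w_u,w_{u'})\ge j^{-1/2}\Big(\frac2{rN}\Big)^{1/r}\ge\big(j\,e\,r^{2/r}\big)^{-1/2}\ge\delta.\qquad■$$

Zhang's method also applies to $p$-norm and entropy regularization. In general it uses a strongly convex potential with range $D$, for which the standard mistake bound at accuracy $\delta/2$ is $8D/\delta^2$. Our Gaussian argument needs Euclidean structure, but Lemma 1 alone halves this exponent.

**Theorem 5** *Fix a sample and write $\|u\|_X=\max_i|u\cdot x_i|$. Let $\Omega$ be a convex set of weights. Suppose that $g:\Omega\to[0,D]$ satisfies*

$$Eg(U)-g(EU)\ge\tfrac12E\|U-EU\|_X^2\tag{2}$$

*for every finitely supported random $U\in\Omega$. Then every $A\subset\Omega$ that is $\delta$-separated in $d_\infty$ has $|A|\le2(15n)^{4D/\delta^2}$.*

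**Proof** We may assume that $A$ is finite and nonempty. Let $\beta=4\ln(2e^2n)/\delta^2$. For a distribution $P$ on $A$ and $W\sim P$, define

$$\Phi(P)=H(W)-\beta\,[Eg(W)-g(EW)].$$

Let $\Phi^*=\sup_P\Phi(P)$, which is at most $\ln|A|$.

For each ordered pair of distinct points, choose a label $(i,\sigma)$ with $\sigma=\pm1$ and $\sigma(w-w')\cdot x_i\ge\delta$. Do this so that reversing the pair changes only the sign. Draw $W,W'$ independently from $P$. Let $J$ be their label if they differ, and a new symbol $[w]$ if both equal $w$. Put $\chi=\mathbf 1\{W\ne W'\}$ and $\rho=E\chi$.

Apply Lemma 1 with the involution that reverses signs and fixes each $[w]$. Using $z\ln(1/z)\le1-z$, we obtain

$$2I(W;J)\le H(J)\le\rho\ln\frac{2n}\rho+2\sum_wP(w)^2\ln\frac1{P(w)}\le\rho\ln(2e^2n)+1-\rho.\tag{3}$$

Let $U=E[W\mid J]$. Exchanging $W$ and $W'$ shows that $E[\chi\sigma x_i]=0$, and that

$$E[\chi\sigma(U-EU)\cdot x_i]=\tfrac12E[\chi\sigma(W-W')\cdot x_i]\ge\rho\delta/2.$$

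The Cauchy–Schwarz inequality and (2) now give $Eg(U)-g(EU)\ge\rho\delta^2/8$.

Let $P_J$ be the conditional law of $W$ given $J$. It is a point mass when $\chi=0$, so $E\Phi(P_J)\le\rho\Phi^*$. Combining these estimates with (3),

$$\Phi(P)=E\Phi(P_J)+I(W;J)-\beta\,[Eg(U)-g(EU)]\le\rho\Phi^*+\frac{1-\rho}2.$$

Since $\rho\le1-1/|A|$ for every $P$, it follows that $\Phi^*\le1/2$. Taking $P$ uniform gives $\ln|A|\le1/2+\beta D$, which implies the theorem. ■

**Corollary 2** *If $\|x\|_p\le b$ and $\|w\|_q\le a$, where $2\le p<\infty$ and $1/p+1/q=1$, then*

$$\mathcal M_\infty(L,\delta,n)\le2(15n)^{2(p-1)a^2b^2/\delta^2}.$$

**Proof** The function $\frac{p-1}2\|w\|_q^2$ is 1-strongly convex with respect to $\|\cdot\|_q$ (Ball et al., 1994). Since $\|u\|_X\le b\|u\|_q$, condition (2) holds for $g(w)=\frac{p-1}2b^2\|w\|_q^2$. ■

We turn to entropy regularization. For a probability vector $\mu$ with positive entries, let

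$$\mathrm{entro}_\mu(u)=\sum_j|u^j|\ln\frac{|u^j|}{\mu_j\|u\|_1}.$$

We need the following covering bound to control an error term.

**Proposition 1 (Zhang, 2002, Corollary 4)** *For data with $\|x\|_\infty\le1$ and signed weights with $\|u\|_1\le s$ and $\mathrm{entro}_\mu(u)\le c'$,*

$$\ln\mathcal N_\infty(L,\epsilon,n)\le\frac{288(2s^2+sc')}{\epsilon^2}\ln\big(2\lceil8s/\epsilon+2\rceil n+1\big).$$

Now let the weights be probability vectors with $\mathrm{entro}_\mu(w)\le c$, and let $\|x\|_\infty\le1$. Maximize the packing number over $\mu$ as well, and define

$$\kappa(c,\delta)=\limsup_{n\to\infty}\frac{\ln\mathcal M_\infty(L,\delta,n)}{\ln n}.$$

**Theorem 6** *For all $c>0$ and $0<\delta\le1$,*

$$\Big\lfloor\frac{2c}{\delta^2(1+\delta^2)}\Big\rfloor\le\kappa(c,\delta)\le\frac{4c}{\delta^2}.$$

*There are also absolute constants $C,c_0>0$ such that, for $c\le c_0$,*

$$\kappa(c,\delta)\le\Big(1+Cc^{1/5}\ln\frac1c\Big)\frac{2c}{\delta^2}.$$

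*Hence $\kappa(c,\delta)=(1+o(1))\,2c/\delta^2$ when $c\to0$ and $c/\delta^2\to\infty$.*

**Proof** For the lower bound, index the coordinates by $z\in\{\pm1\}^n$. Let $\mu$ be uniform and let $x_i^z=z_i$. For $S\subset\{1,\dots,n\}$, put

$$w_S^z=2^{-n}\prod_{i\in S}(1+\delta z_i).$$

Then $w_S\cdot x_i=\delta\,\mathbf 1\{i\in S\}$, and

$$\mathrm{entro}_\mu(w_S)=|S|\sum_{l\ge1}\frac{\delta^{2l}}{2l(2l-1)}\le|S|\,\frac{\delta^2(1+\delta^2)}2.$$

Taking all sets of size $m=\lfloor2c/(\delta^2(1+\delta^2))\rfloor$ gives a packing of size $\binom nm$.

For $g=\mathrm{entro}_\mu$, the left side of (2) is the expected relative entropy of $U$ with respect to $EU$. Pinsker's inequality verifies (2), so Theorem 5 gives $\kappa\le4c/\delta^2$.

It remains to treat small $c$. Write $w^j=\mu_j(1+h_j)$ and $\phi(h)=(1+h)\ln(1+h)-h$. Then $\sum_j\mu_j\phi(h_j)\le c$. Since $\phi(0)=\phi'(0)=0$ and $\phi''(h)=1/(1+h)$,

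$$\phi(h)\ge\frac{h^2}{2(1+|h|)}.\tag{4}$$

Put $\tau=c^{1/5}$ and $s=4c/\tau$. Choose $c_0$ so that $\tau\le1/4$ and $s\le1/e$. Decompose

$$w^j=\mu_j+\sqrt{\mu_j}\,v^j+u^j,\qquad v^j=\sqrt{\mu_j}\,h_j\mathbf 1\{|h_j|\le\tau\},\qquad u^j=\mu_jh_j\mathbf 1\{|h_j|>\tau\}.$$

By (4), we have $\|v\|_2^2\le2(1+\tau)c$ and $\|u\|_1\le s$. Also $|h|\ln|h|\le\phi(h)+|h|$ for $h\ge-1$. Thus, for $u\neq0$,

$$\mathrm{entro}_\mu(u)\le c+s+s\ln(1/s)\le3s\ln(1/s).$$

Cover the vectors $u$ at radius $\tau\delta$ using Proposition 1, with one extra center for $u=0$. The exponent of $n$ in the size of this cover is at most

$$\frac{1440\,s^2\ln(1/s)}{\tau^2\delta^2}=O\Big(\frac{c^{6/5}\ln(1/c)}{\delta^2}\Big).$$

Partition a $\delta$-packing according to the center assigned to $u$. Within one part, the vectors $v$ are $(1-2\tau)\delta$-separated by the sample $(\sqrt{\mu_j}\,x_i^j)_j$, whose points have 2-norm at most 1. Theorem 2 bounds the size of each part with exponent

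$$\frac{2(1+\tau)c}{(1-2\tau)^2\delta^2}.$$

Adding the two exponents proves the claim. ■

## 4. Some Consequences of Packing Number Bounds

A labeling $y\in\{\pm1\}^n$ is realizable with margin $\gamma$ if some admissible $w$ satisfies $y_i\,w\cdot x_i\ge\gamma$ for every $i$. The classical count of these labelings combines the dimension bound $a^2b^2/\gamma^2$ (Vapnik, 1998) with the lemma of Sauer (1972). For small margins, that count overstates the exponent by a factor tending to four.

**Theorem 7** *Let $\|x\|_2\le b$, $\|w\|_2\le a$ and $k=a^2b^2/(4\gamma^2)$. On any sample of size $n$, at most $e(k+1)(2n)^k$ labelings are realizable with margin $\gamma$. If $\gamma\le ab/3$, some sample has at least $\binom nj$ such labelings, where $j=\lfloor(\sqrt k-1/2)^2\rfloor$.*

**Proof** Weights that realize different labelings are $2\gamma$-separated, so the upper bound follows from Theorem 2.

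For the lower bound, take orthonormal vectors $e_0,\dots,e_n$. Choose $s,t>0$ with $t^2=1/(2\sqrt j+1)$ and $s^2=1-t^2$. Let $x_i=se_i-te_0$. For each $S\subset\{1,\dots,n\}$ of size $j$, let

$$w_S=\frac{2\gamma}s\sum_{i\in S}e_i+\frac\gamma te_0.$$

Then $w_S\cdot x_i$ equals $\gamma$ for $i\in S$ and $-\gamma$ otherwise. Moreover, $\|w_S\|=\gamma(2\sqrt j+1)\le1$. ■

Theorem 2 also limits what packings can prove about covers. We compare it with a standard volume estimate for a well-spread sample in low dimension. Samples of this kind also appear in the lower bounds of Alon and Klartag (2017).

**Theorem 8** *Let $\|x\|_2\le b$, $\|w\|_2\le a$ and $0<\epsilon<ab/2$. There is a $\zeta>0$, depending only on $\epsilon/(ab)$, such that for all sufficiently large $n$,*

$$\mathcal N_\infty(L,\epsilon,n)\ge n^\zeta\,\mathcal M_\infty(L,2\epsilon,n).$$

**Proof** Let $k=1/(4\epsilon^2)>1$ and $\rho=(k+1)^{-1/2}$. The unit sphere of $\mathbb R^d$ can be covered by $(1-\rho^2)^{-d/2+o(d)}$ caps of the form $\{u:u\cdot x_i\ge\rho\}$ with $\|x_i\|=1$ (Wyner, 1967). Use their centers as the sample. With $n$ points we can take

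$$d=(2-o(1))\frac{\ln n}{\ln(1+1/k)}.$$

The weights within $\epsilon$ of one covering center have Euclidean diameter at most $2\epsilon/\rho$. By the isodiametric inequality, they occupy at most a fraction $(\epsilon/\rho)^d$ of the unit ball. Therefore

$$\liminf_{n\to\infty}\frac{\ln\mathcal N_\infty(L,\epsilon,n)}{\ln n}\ge\frac{\ln(4k/(k+1))}{\ln(1+1/k)}.$$

The right side exceeds $k$, because $(1+1/k)^{k+1}<4$ for $k>1$. On the other hand, Theorem 2 gives $\mathcal M_\infty(L,2\epsilon,n)=O(n^k)$. ■

## 5. Discussion

Counting the updates of an online algorithm overestimates packing numbers. For any strongly convex regularizer, half of the standard mistake bound suffices as an exponent. For the 2-norm, a quarter suffices, and no smaller fraction does.

Several questions remain open. When $2k$ is not an integer, we locate the 2-norm exponent only within an interval of length less than $1/2$. When $n$ is a fixed power of $k$, the difference between $\ln n$ in Theorem 2 and $\ln(n/k)$ in Theorem 3 affects the leading constant. For entropy regularization with fixed $c$ and small $\delta$, our bounds can differ by a factor of about two. We do not claim that Corollary 2 is sharp. Finally, Theorem 8 shows that the optimal covering exponent for $\epsilon<ab/2$ cannot be found from $2\epsilon$-packings, and we have not determined it.

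## Appendix A. Proof of Theorem 1

It suffices to treat finite nonempty sets $A$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. We use the following form of Jensen's inequality. For finitely many positive numbers $t_j$ and any random index $J$,

$$\ln\sum_jt_j\ge E\ln t_J+H(J).\tag{5}$$

**Step 1 (summing over update sequences).** Define

$$F(y)=\sum_{m=0}^\infty\ \sum_{\theta_1,\dots,\theta_m\in\Theta}\pi(\theta_1)\cdots\pi(\theta_m)\,e^{s\cdot y-\|s\|^2/2},\qquad s=\theta_1+\dots+\theta_m.$$

The term $m=0$ equals 1. Each exponential is at most $e^{\|y\|^2/2}$, so the series converges locally uniformly and $1\le F<\infty$. Each exponential also integrates to 1 against $\varphi$. Hence

$$\int F(y)\varphi(y)\,dy=\sum_{m\ge0}\eta^m=\frac1{1-\eta}.\tag{6}$$

Separating the first update from the others gives

$$F(y)=1+\sum_{\theta\in\Theta}\pi(\theta)\,e^{\theta\cdot y-\|\theta\|^2/2}\,F(y-\theta).\tag{7}$$

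**Step 2 (bounding the overlap).** We claim that for every $v\in\mathbb R^d$,

$$Z(v):=\sum_{w\in A}\frac1{F(2w-v)}\le1.\tag{8}$$

Let $Z^*=\sup_vZ(v)$, which is at most $|A|$. Fix $v$, and draw $W,W'$ independently from the distribution

$$P(w)=\frac1{Z(v)F(2w-v)}.$$

By this choice,

$$E\ln F(2W-v)=H(W)-\ln Z(v).\tag{9}$$

Define a random label $J$ as follows. If $W=W'=w$, let $J$ be a new symbol $[w]$. If $W\ne W'$, let $J=\theta\in\Theta$ with conditional probability

$$\frac{\pi(\theta)\,e^{\theta\cdot(W-W')-\|\theta\|^2/2}}{\Psi(W-W')}.$$

Because $\pi$ is symmetric, Lemma 1 applies with the involution that sends $\theta$ to $-\theta$ and fixes each $[w]$.

Put $\chi=\mathbf 1\{W\ne W'\}$. Expressions multiplied by $\chi$ are read as zero when $\chi=0$. The same symmetry gives $E[\chi J]=0$ and $E[\chi J\cdot W']=-E[\chi J\cdot W]$. Thus

$$E[\chi J\cdot(W-W')]=E[\chi J\cdot(2W-v)].$$

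By hypothesis, $\Psi(W-W')\ge1$ when $\chi=1$. The definition of $J$ therefore implies

$$H(J\mid W,W')\ge-E\Big[\chi\Big(\ln\pi(J)+J\cdot(2W-v)-\tfrac12\|J\|^2\Big)\Big].\tag{10}$$

Given $W=w$, the label lies in $\Theta\cup\{[w]\}$. It can thus serve as a random index for the terms of (7) at $y=2w-v$, with $[w]$ indexing the term 1. Apply (5), average over $W$, and use (10) and then Lemma 1. This gives

$$\begin{aligned}E\ln F(2W-v)&\ge H(J\mid W)-H(J\mid W,W')+E[\chi\ln F(2W-v-J)]\\&\ge I(W;J)+E[\chi\ln F(2W-v-J)].\end{aligned}\tag{11}$$

Next, let $\theta\in\Theta$ have positive probability. Apply (5) to the sum defining $Z(v+\theta)$, using the conditional law of $W$ given $J=\theta$. We obtain

$$E[\ln F(2W-v-\theta)\mid J=\theta]\ge H(W\mid J=\theta)-\ln Z^*.$$

A label $[w]$ determines $W$, so it contributes nothing to $H(W\mid J)$. Averaging gives

$$E[\chi\ln F(2W-v-J)]\ge H(W\mid J)-(E\chi)\ln Z^*.\tag{12}$$

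Since $I(W;J)+H(W\mid J)=H(W)$, equations (9), (11) and (12) yield

$$\ln Z(v)\le(E\chi)\ln Z^*.$$

Now $E\chi=1-\sum_wP(w)^2\le1-1/|A|$ for every $v$. If $Z^*>1$, taking the supremum over $v$ would give $\ln Z^*\le(1-1/|A|)\ln Z^*$, which is impossible. This proves (8).

**Step 3 (reflection).** Multiply (8) by $F(v)\varphi(v)$ and integrate. By (6),

$$\sum_{w\in A}\int\frac{F(v)}{F(2w-v)}\,\varphi(v)\,dv\le\frac1{1-\eta}.\tag{13}$$

We symmetrize each integral, as in the usual lower bound for the Gaussian measure of a shifted symmetric set. The substitution $v\mapsto2w-v$ preserves Lebesgue measure and inverts the ratio in the integrand. Average the two forms of the integral and apply the arithmetic–geometric mean inequality. The function $F$ cancels, leaving

$$\int\frac{F(v)}{F(2w-v)}\,\varphi(v)\,dv\ge\int\sqrt{\varphi(v)\varphi(2w-v)}\,dv=e^{-\|w\|^2/2}.$$

The last equality uses $\|v\|^2+\|2w-v\|^2=2\|v-w\|^2+2\|w\|^2$. Substituting into (13) completes the proof. ■
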